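# How large may the penalty parameter be in a line search exact penalty method with bi-object strategy?

Claude

*Autonomous unpublished manuscript*

**Highlights**

- A penalty parameter that is absent from the acceptance test can still destroy global convergence.
- For nondecreasing growth bounds and bounded, uniformly positive definite matrices, the admissible growth is determined exactly.
- Beyond that growth the method can fail on a fixed problem in two variables, from almost every point of a box, up to a fraction $10^{-4}$.
- If the linearized constraints are strictly consistent, the iteration bound does not depend on the penalty parameter.

**Abstract.** In the method LSBO of Chen and Dai, the penalty parameter $\sigma_k$ determines the search direction but does not enter the acceptance test, and the steering rules restrict it only from below. We ask how large it may be, assuming bounded iterates and bounded, uniformly positive definite matrices. For a nondecreasing sequence $\{S_k\}$, every run with $\sigma_k=O(S_k)$ has a stationary limit point if and only if $\sum 1/S_k=\infty$. Necessity is proved on one problem with a linear objective, one quadratic and two linear constraints, whose solution is its only stationary point. We use identity matrices and the published parameter values. Every nondecreasing penalty sequence with a large first term and a small reciprocal sum then leads to a nonstationary limit from at least 99.99% of the starting points in a fixed box. The published convergence theorem therefore needs a restriction on $\sigma_k$, and we prove it for the usual tenfold increase. Under that rule, the worst-case number of iterations needed to approach a stationary point grows linearly with the largest trial value of the parameter. It is bounded independently of the parameter when the linearized constraints are strictly consistent.

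*MSC:* 65K05, 49M37, 90C30

*Keywords:* Nonlinear constrained optimization; Exact penalty methods; Bi-object strategy; Steering rules; Global convergence

## 1. Introduction

We study the role of the penalty parameter in a line search method for the problem

$$
\min\ f(x)\quad\text{s.t.}\quad c_i(x)\ge 0,\ \ i=1,\dots,m, \tag{1.1}
$$

where $f,c_i:R^n\to R$ are twice continuously differentiable.

An exact penalty method uses its parameter twice, first to compute a direction and then to judge a trial point. Steering rules [3,5] increase the parameter until the direction makes enough progress toward feasibility. A large value, however, makes the penalty function reject good steps along a curved boundary. Filter and funnel methods [8–10] avoid this by judging the objective and the constraint violation separately. The method LSBO of Chen and Dai [6] combines a steered direction with a funnel test. Its penalty parameter $\sigma_k$ affects only the direction, and any sufficiently large value may be chosen when an increase is needed. In the experiments of [6], its iteration counts hardly change as the initial value ranges from $1$ to $10^8$.

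This raises a question. Once the penalty parameter has been removed from the acceptance test, does its size still matter?

Two extreme cases are known. Line search methods whose directions satisfy the linearized constraints, which corresponds to $\sigma_k=\infty$, can converge to nonstationary points. This was shown by Powell [11] and by Wächter and Biegler [14], and was analyzed by Byrd, Marazzi and Nocedal [4]. Global convergence holds for methods that change a monotone parameter only when a test requires it [2,3], and for methods that bound the direction explicitly [7]. We know of no result that locates the boundary between these cases. The proofs in [6] use a uniform bound on the directions, which does not follow from the assumptions made there.

We show that the boundary is given by the series $\sum 1/\sigma_k$. The results below assume bounded iterates and bounded, uniformly positive definite matrices.

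1. A nondecreasing growth bound $\sigma_k=O(S_k)$ guarantees a stationary limit point if and only if $\sum 1/S_k=\infty$ (Theorem 5.4). Growth like $k\log k$ is safe, and growth like $k\log^2k$ is not.
2. The failure occurs on one fixed problem, with identity matrices and from most starting points in a box (Theorem 5.3). It contradicts part (b) of [6, Theorem 4.8] as stated. That theorem is true for the tenfold increase used in the experiments of [6] (Theorem 4.2).
3. If the linearized constraints are strictly consistent, the number of iterations needed to approach a stationary point is bounded independently of the penalty parameters (Theorem 4.1). A method that decreases the penalty function has no such bound (Proposition 6.1).

Reciprocal series also govern trust region methods with unbounded Hessian approximations, as in Powell [12] and Toint [13]. Here the matrices are bounded, and the difficulty comes from long directions. Our main example adds one variable to the inequality form of the example in [14]. Its analysis compares the number of possible step length sequences with the expansion of the iteration map, a standard device in hyperbolic dynamics (see [1]).

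Section 2 recalls the algorithm. Section 3 estimates its steps, and Section 4 proves the convergence results. Section 5 shows that they are sharp, and Section 6 gives two further examples.

## 2. Description of algorithm

Let $[t]^-=\max\{0,-t\}$ and $v(x)=\sum_i[c_i(x)]^-$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $v_k=v(x_k)$, and define

$$
m_k(d)=\sum_i[c_i(x_k)+\nabla c_i(x_k)^Td]^-,\qquad \varphi_k(d)=g_k^Td+\tfrac12d^TB_kd .
$$

Let $d_k(\sigma)$ minimize $q_k(d,\sigma)=\varphi_k(d)+\sigma m_k(d)$. For a radius $\Delta_k\in[\Delta_{\min},\Delta_{\max}]$, put

$$
\chi_k=m_k(0)-\min\{m_k(d):\|d\|_\infty\le\Delta_k\}.
$$

The point $x_k$ is an *infeasible stationary point* if $v_k>0$ and $\chi_k=0$. The steering rules are

$$
m_k(0)-m_k(d_k(\sigma))\ge\delta_1\chi_k, \tag{2.1}
$$

$$
q_k(0,\sigma)-q_k(d_k(\sigma),\sigma)\ge\delta_2\sigma\chi_k, \tag{2.2}
$$

$$
m_k(d_k(\sigma))=0\quad\text{if }\chi_k=m_k(0). \tag{2.3}
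$$

We denote by $\sigma_k$ the value finally used, which is called $\sigma_+$ in [6]. Set $d_k=d_k(\sigma_k)$ and $\pi_k=m_k(0)-m_k(d_k)$. The line search uses four tests:

$$
-\alpha g_k^Td_k>\delta v_k^{s_v}, \tag{2.4}
$$

$$
f(x_k+\alpha d_k)\le f_k+\eta_f\alpha g_k^Td_k, \tag{2.5}
$$

$$
v(x_k+\alpha d_k)\le v_k-\eta_v\alpha\pi_k, \tag{2.6}
$$

$$
v(x_k+\alpha d_k)\le v_k^{\max}. \tag{2.7}
$$

**Algorithm LSBO** [6]

**Step 0.** Choose $x_0$ and a positive $v_0^{\max}\ge v_0$. Fix $\delta>0$, $s_v>1$, $0<\sigma_{\min}\le\sigma_{\max}$, $0<\Delta_{\min}\le\Delta_{\max}$ and $\delta_1,\delta_2,\eta_f,\eta_v,\beta,\beta_1,\beta_2\in(0,1)$.

**Step 1.** Stop if $x_k$ is a KKT point or an infeasible stationary point.

**Step 2.** Choose $B_k$, $\Delta_k$ and a trial value $\hat\sigma_k\in[\sigma_{\min},\sigma_{\max}]$. If $\hat\sigma_k$ satisfies the steering rules, set $\sigma_k=\hat\sigma_k$. Otherwise choose any larger $\sigma_k$ that satisfies them.

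**Step 3.** Let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ for which (2.7) holds and one of the following occurs:

- (2.4) and (2.5) hold (an *f-type* iteration);
- (2.4) fails and (2.6) holds (a *c-type* iteration).

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$. After an f-type iteration keep $v_{k+1}^{\max}=v_k^{\max}$. After a c-type iteration set

$$
v_{k+1}^{\max}=\max\{\beta_1v_k^{\max},\ v_k-(1-\beta_2)(v_k-v_{k+1})\}. \tag{2.8}
$$

Increase $k$ and return to Step 1.

**Remark.** We speak of the *tenfold rule* when $\sigma_k$ is the first of $\hat\sigma_k,10\hat\sigma_k,100\hat\sigma_k,\dots$ that satisfies the steering rules. Except where that rule is named, Sections 3 and 4 use only (2.1) and $\sigma_k\ge\sigma_{\min}$.

## 3. Step length estimates

We use the assumptions of [6].

**Assumption A.**

A1. The functions $f$ and $c_i$ are twice continuously differentiable.

A2. The iterates are bounded.

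A3. There are constants $\mu_{\max}\ge\mu_{\min}>0$ such that $\mu_{\min}I\preceq B_k\preceq\mu_{\max}I$ for all $k$.

The algorithm is well defined, $\{v_k^{\max}\}$ is positive and nonincreasing, and $v_k\le v_k^{\max}$ [6, Section 3].

Let $\mathcal S$ consist of the KKT points, the feasible points where the Mangasarian–Fromovitz constraint qualification (MFCQ) fails, and the infeasible stationary points. We call its elements *stationary*. They are the three outcomes allowed in [6].

The set $\mathcal S$ is closed. Its feasible part is the closed set of Fritz John points. An infeasible point is stationary exactly when

$$
\sum_i\lambda_i\nabla c_i(x)=0\ \text{ for some }\lambda\in[0,1]^m\text{ with }\lambda_i=1\text{ if }c_i(x)<0,\ \ \lambda_i=0\text{ if }c_i(x)>0. \tag{3.1}
$$

Passing to the limit in (3.1) gives either an infeasible stationary point or a feasible point where MFCQ fails.

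In this section A1 and A3 hold, and $K$ is a compact set disjoint from $\mathcal S$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on the problem, on $K$, on the bounds in A3 and on the fixed parameters other than $\sigma_{\max}$. They never depend on $\{\sigma_k\}$.

For $x_k\in K$, every $\sigma>0$ and every $p\in R^n$, the definition of $d=d_k(\sigma)$ gives

$$
\varphi_k(d)+\sigma m_k(d)\le\varphi_k(p)+\sigma m_k(p),\qquad \varphi_k(d)\ge\tfrac14\mu_{\min}\|d\|^2-C. \tag{3.2}
$$

By Taylor's theorem and the convexity of $m_k$, there is $L>0$ such that, for $\alpha\in(0,1]$ with $\alpha\|d_k\|\le1$,

$$
\begin{aligned}
f(x_k+\alpha d_k)&\le f_k+\alpha g_k^Td_k+L\alpha^2\|d_k\|^2,\\
v(x_k+\alpha d_k)&\le v_k-\alpha\pi_k+L\alpha^2\|d_k\|^2 .
\end{aligned} \tag{3.3}
$$

The first lemma is a uniform version of [6, Lemma 4.3].

**Lemma 3.1.** *There are $\bar v,b>0$ such that $x_k\in K$ and $v_k\le\bar v$ imply $\chi_k=v_k$, $g_k^Td_k\le-b$ and $\|d_k\|\le C$.*

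**Proof.** Let $x\in K$ be feasible. Since $x$ is not a Fritz John point, Gordan's theorem gives a direction $s$ with $\nabla f(x)^Ts<0$ and $\nabla c_i(x)^Ts>0$ for all active $i$. A small positive multiple $p$ of $s$ satisfies $\|p\|_\infty\le\Delta_{\min}$ and

$$
c_i(x)+\nabla c_i(x)^Tp>0\ \text{ for all } i,\qquad \nabla f(x)^Tp+\tfrac12\mu_{\max}\|p\|^2<0 .
$$

These inequalities persist, with a uniform margin, on a neighborhood of $x$. Finitely many such neighborhoods cover $\{x\in K:v(x)\le\bar v\}$ when $\bar v$ is small. At an iterate in this set we thus have $m_k(p)=0$ and $\varphi_k(p)\le-b$ for some $p$ with $\|p\|_\infty\le\Delta_{\min}$. Hence $\chi_k=v_k$, and (3.2) gives the other two claims. □

**Lemma 3.2.** *There is $\underline v>0$ such that the following statements hold for $x_k\in K$.*

(a) *If iteration $k$ is c-type, then $v_k>\underline v$, $\chi_k\ge\kappa$ and*

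$$
v_k^{\max}-v_{k+1}^{\max}\ge\frac{\kappa}{1+\|d_k\|^2}. \tag{3.4}
$$

(b) *If iteration $k$ is f-type, then $f_k-f_{k+1}\ge\kappa\min\{1,v_k^{\max}\}^{s_v}$.*

**Proof.** (a) Suppose first that $0<v_k\le\bar v$. Then $\pi_k\ge\delta_1v_k$. By Lemma 3.1 and (3.3), every trial $\alpha\le\kappa v_k$ satisfies (2.5)–(2.7) and is accepted. After reducing $\kappa$, we get $-\alpha_kg_k^Td_k\ge\kappa v_k$. Since $s_v>1$, there is $\underline v\in(0,\bar v]$ such that the iteration is f-type whenever $0<v_k\le\underline v$. It is also f-type when $v_k=0$.

A c-type iteration therefore has $v_k>\underline v$. The quantity $\chi$ computed with radius $\Delta_{\min}$ is continuous and positive on the compact set $\{x\in K:v(x)\ge\underline v\}$. Hence $\chi_k$ and $\pi_k$ are bounded away from zero.

Let $\alpha\le\kappa/(1+\|d_k\|^2)$ with $\kappa$ small. Then $\alpha\|d_k\|\le\kappa$, so (2.4) fails, while (2.6) and (2.7) follow from (3.3). Such a trial is accepted, so $\alpha_k\ge\beta\kappa/(1+\|d_k\|^2)$. By (2.8),

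$$
v_k^{\max}-v_{k+1}^{\max}\ge\min\{(1-\beta_1)\underline v,\ (1-\beta_2)\eta_v\alpha_k\pi_k\},
$$

which proves (3.4).

(b) If $v_k\ge\min\{\bar v,v_k^{\max}/2\}$, the claim follows from (2.4) and (2.5). Otherwise Lemma 3.1 applies. Condition (2.4) holds at $\alpha_k$, and hence at all earlier trials, so a rejected trial violates (2.5) or (2.7). By (3.3), both hold for $\alpha\le\kappa\min\{1,v_k^{\max}\}^{1/2}$. The claim follows from $f_k-f_{k+1}\ge\eta_fb\alpha_k$. □

The penalty parameter acts on these estimates only through the length of $d_k$ in (3.4). We say that the linearized constraints are *strictly consistent* at $x$ if some $p$ satisfies $c_i(x)+\nabla c_i(x)^Tp>0$ for all $i$.

**Lemma 3.3.** *Let iteration $k$ be c-type, with $x_k\in K$.*

(a) *We have $1+\|d_k\|^2\le C\sigma_k$.*

(b) *If the linearized constraints are strictly consistent on $K$, then $1+\|d_k\|^2\le C$.*

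(c) *Under the tenfold rule, $1+\|d_k\|^2\le C\sigma_{\max}$.*

**Proof.** For (a), take $p=0$ in (3.2). For (b), a finite covering of $K$ provides $p$ with $\|p\|\le C$ and $m_k(p)=0$, and we use it in (3.2).

For (c), let $p$ attain the minimum in the definition of $\chi_k$. If $m_k(p)=0$, then $\|d_k\|\le C$ by (3.2). Otherwise (2.3) imposes no condition. By (3.2), both $q_k(0,\sigma)-q_k(d_k(\sigma),\sigma)$ and $\sigma[m_k(0)-m_k(d_k(\sigma))]$ are at least $\sigma\chi_k-C$. Since $\chi_k\ge\kappa$, rules (2.1) and (2.2) hold for all $\sigma\ge C$. Thus $\sigma_k\le\max\{\sigma_{\max},10C\}$, and (a) applies. □

## 4. Global convergence

Let $\mathcal C$ be the set of c-type iterations, and let $\bar\sigma_k=\max_{j\le k}\sigma_j$.

**Theorem 4.1.** *Suppose that A1 and A3 hold, and let $K$ be a compact set disjoint from $\mathcal S$. There is a constant $C$, as in Section 3 but depending also on $v_0^{\max}$, with the following property. If iterations $0,\dots,N-1$ all start in $K$, then*

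(a) $\sum_{k<N}1/\bar\sigma_k\le C$;

(b) $N\le C$ *if the linearized constraints are strictly consistent on $K$;*

(c) $N\le C\sigma_{\max}$ *under the tenfold rule.*

**Proof.** A c-type iteration starts with $v_k^{\max}\ge v_k>\underline v$. Hence $v_k^{\max}\ge\min\{v_0^{\max},\beta_1\underline v\}$ for $k\le N$. By Lemma 3.2(b), each f-type iteration reduces $f$ by a fixed amount. Since $f$ is bounded on $K$, the number of consecutive f-type iterations is at most a constant $M$.

Group each c-type iteration with the f-type iterations that follow it, and put $\mathcal C_N=\{k\in\mathcal C:k<N\}$. Then

$$
N\le M+(M+1)|\mathcal C_N|,\qquad \sum_{k<N}\frac1{\bar\sigma_k}\le\frac M{\sigma_{\min}}+(M+1)\sum_{k\in\mathcal C_N}\frac1{\sigma_k}.
$$

Summing (3.4) gives $\sum_{k\in\mathcal C_N}(1+\|d_k\|^2)^{-1}\le v_0^{\max}/\kappa$. The three claims now follow from Lemma 3.3. □

The hypothesis of (b) is automatic when $m=1$, since a point with $c_1(x)\le0$ and $\nabla c_1(x)=0$ belongs to $\mathcal S$. It also holds when the $c_i$ are concave and have a Slater point $\hat x$, as one sees by taking $p=\hat x-x$.

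**Theorem 4.2.** *Suppose that LSBO generates an infinite sequence and Assumption A holds.*

(a) *If $\mathcal C$ is finite, every limit point is feasible and stationary.*

(b) *If $\mathcal C$ is infinite, $\lim v_k^{\max}>0$ and the tenfold rule is used, every limit point of $\{x_k\}_{k\in\mathcal C}$ is an infeasible stationary point.*

(c) *If $\lim v_k^{\max}=0$, every limit point of $\{x_k\}_{k\in\mathcal C}$ is feasible and stationary.*

(d) *If $\sum_k1/\bar\sigma_k=\infty$, some limit point is stationary.*

**Proof.** Since $\mathcal S$ is closed, any point outside $\mathcal S$ has a compact neighborhood $K$ disjoint from $\mathcal S$.

In (a), $v_k^{\max}$ is eventually constant and $f_k$ eventually decreases. Conditions (2.4) and (2.5) give $v_k\to0$. By Lemma 3.2(b), only finitely many iterates lie in $K$.

In (b), Lemmas 3.2(a) and 3.3(c) allow only finitely many c-type iterations in $K$. For large $k\in\mathcal C$, the second term attains the maximum in (2.8). Hence $v_k\ge v_{k+1}^{\max}$, and the limit points are infeasible.

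In (c), $v_k\to0$, so Lemma 3.2(a) allows only finitely many c-type iterations in $K$.

If (d) were false, a tail of the sequence would lie in a compact set disjoint from $\mathcal S$. This contradicts Theorem 4.1(a), applied to that tail. □

Parts (a)–(c) are the conclusions of [6, Theorem 4.8], with an additional hypothesis in (b). The next section shows that some such hypothesis is needed.

## 5. Sharpness

Write $x=(\xi,y)$ and consider

$$
\min\ 5\xi\quad\text{s.t.}\quad c_1=\xi^2-y^2-1\ge0,\quad c_2=4\xi-0.1\ge0,\quad c_3=2-\xi\ge0. \tag{5.1}
$$

The feasible set is the convex set $\sqrt{1+y^2}\le\xi\le2$. The active gradients are linearly independent at every feasible point, and $(1,0)$ is the only KKT point.

There is no infeasible stationary point. Indeed, suppose that (3.1) holds. If $\lambda_1=0$, then $4\lambda_2=\lambda_3$, and both vanish because $c_2$ and $c_3$ cannot both be nonpositive. The point is then feasible. If $\lambda_1>0$, then $y=0$, $|\xi|\le1$, $\lambda_3=0$ and $\lambda_2=-\lambda_1\xi/2\le1/2$. This forces $\xi\le0$, so $c_2<0$ and $\lambda_2=1$, a contradiction.

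Thus $\mathcal S=\{(1,0)\}$. The sublevel sets of $v$ are compact, so every run satisfies A2.

We take $B_k=I$, $\Delta_k=1$ and the values used in [6, Section 5],

$$
\beta=0.5,\qquad\eta_v=10^{-4},\qquad\delta_1=\delta_2=0.1,\qquad\sigma_{\min}=1 .
$$

The other parameters play no role. Throughout this section,

$$
10^6\le\sigma_0\le\sigma_1\le\cdots,\qquad\xi_0\in[-0.02,-0.01],\qquad y_0\in[0.001,0.002]. \tag{5.2}
$$

For $x$ in the box $Q=[-0.02,0]\times[-0.02,0.02]$, define

$$
\begin{aligned}
a&=0.025-\xi\in[0.025,0.045],\\
\rho&=a(4+2\xi)\in[0.1,0.1782],\\
G&=1+y^2+\xi^2-\xi/20\in[1,1.002].
\end{aligned}
$$

For $y\ne0$ and a penalty parameter $\sigma$, put

$$
\lambda=\min\{\sigma,\ G/(4y^2)\},\qquad z=4y^2\lambda\le G .
$$

A subscript $k$ denotes the value at $(x_k,\sigma_k)$. We call iteration $k$ *elastic* if $\sigma_k<G_k/(4y_k^2)$, and a *Newton iteration* otherwise. In a Newton iteration, $z_k=G_k$.

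**Lemma 5.1.** *Suppose that*

$$
x_k\in Q,\qquad y_k\ne0,\qquad\lambda_k\ge1000,\qquad z_k\ge0.009. \tag{5.3}
$$

*Then $\sigma_k$ satisfies the steering rules, the trial value $1$ violates (2.1), and the iteration is c-type. With $t_k=2\alpha_k\lambda_k$,*

$$
\xi_{k+1}=\xi_k+\alpha_ka_k,\qquad y_{k+1}=-(t_k-1)y_k, \tag{5.4}
$$

$$
1+\frac{0.099}{z_k}<t_k\le2.001\Big(1+\frac{0.1782}{z_k}\Big). \tag{5.5}
$$

**Proof.** We omit the index $k$. At $d=(a,-2y\lambda)$, the linearizations of $c_1$ and $c_2$ equal $z-G$ and $0$, and that of $c_3$ is positive. Moreover,

$$
g+d=\lambda\nabla c_1+\lambda'\nabla c_2,\qquad\lambda'=(5+a-2\xi\lambda)/4\in[0,\sigma],
$$

and $\lambda=\sigma$ if $z<G$. These are the optimality conditions for $q(\cdot,\sigma)$. Hence $d$ is the search direction, and $\pi=\rho+z$.

On $\|p\|_\infty\le1$, the linearization of $c_1$ changes by at most $0.08$. Thus $0<\chi\le4a+0.08\le0.26<v$, which gives (2.1) and (2.3). Comparison with the step $(a,0)$ gives $q(0,\sigma)-q(d,\sigma)\ge0.1\sigma-0.23$, and hence (2.2).

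For the trial value $1$, the minimizer is $(2\xi-1,-2y)$. It reduces $m$ by $(4+2\xi)(2\xi-1)+4y^2<0$, so (2.1) fails.

Since $g^Td=5a>0$, condition (2.4) fails for every $\alpha$. At all trial points we have $c_1<0$, $c_2\le0$ and $c_3>0$. Therefore

$$
v(x+\alpha d)=v-\alpha(\rho+z)+\alpha^2(z\lambda-a^2).
$$

Condition (2.6), which implies (2.7), is equivalent to

$$
2\alpha\lambda\le T:=\frac{2(1-\eta_v)(\rho+z)}{z-a^2/\lambda}.
$$

By (5.3), $2+0.198/z\le T\le2.001(1+0.1782/z)<2\lambda$. The unit step is rejected, so halving gives $T/2<t\le T$. This is (5.5). □

The first assertion shows that the prescribed values $\sigma_k$ are legitimate choices in LSBO. It suffices to take the trial value $1$, after which any value satisfying the steering rules is allowed. If $\sigma_k\le\sigma_{\max}$, one may also take $\hat\sigma_k=\sigma_k$, and no increase occurs.

Put $\omega_k=z_k(t_k-1)^2=4\lambda_ky_{k+1}^2$. From (5.5) and $0.009\le z_k\le1.002$ we obtain

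$$
1<t_k\le42,\qquad0.009\le\omega_k\le16,\qquad t_k\le2.36\ \text{ in a Newton iteration}. \tag{5.6}
$$

Let $\tau\le\infty$ be the first index with $\xi_\tau>0$.

**Lemma 5.2.** *For all $k<\tau$, condition (5.3) holds and $\alpha_k\le21\cdot10^{-6}$. Moreover,*

(a) *$\alpha_k\le21/\sigma_e$ for every elastic iteration $e\le k$;*

(b) *$\alpha_k\le\alpha_{k-1}$ if $k-1$ and $k$ are both Newton iterations.*

**Proof.** By (5.2), iteration $0$ is a Newton iteration with $62500\le\lambda_0\le250500$. Thus (5.3) holds and $\alpha_0\le1.18/\lambda_0<21\cdot10^{-6}$.

Suppose that the claims hold up to $k$, and let $k+1<\tau$. Then $\lambda_k>1/(2\alpha_k)>16000$ and $0<y_{k+1}^2\le4/\lambda_k$, so $x_{k+1}\in Q$. Since $\sigma_{k+1}\ge\lambda_k$,

$$
\lambda_{k+1}=\min\Big\{\sigma_{k+1},\frac{G_{k+1}\lambda_k}{\omega_k}\Big\}\ge\frac{\lambda_k}{16},\qquad z_{k+1}\ge\min\{\omega_k,G_{k+1}\}\ge0.009 .
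$$

This proves (5.3) at $k+1$. Consider three cases.

(i) If iteration $k+1$ is elastic, then $\alpha_{k+1}\le21/\sigma_{k+1}$ by (5.6).

(ii) If $k$ is elastic and $k+1$ is a Newton iteration, then $\alpha_{k+1}\le1.18\cdot16/\sigma_k<21/\sigma_k$.

(iii) If both are Newton iterations, we use that $t/(t-1)^2$ decreases for $t>1$ and obtain

$$
2.36\ge t_{k+1}=\frac{\alpha_{k+1}}{\alpha_k}\,\frac{G_{k+1}}{G_k}\,\frac{t_k}{(t_k-1)^2}\ge1.27\,\frac{\alpha_{k+1}}{\alpha_k}.
$$

The ratio $\alpha_{k+1}/\alpha_k$ is a power of two smaller than $2$, so it is at most $1$.

Since $\{\sigma_k\}$ is nondecreasing, all claims follow at $k+1$. □

Elastic iterations thus have steps of order $1/\sigma_k$. The method could still escape through a long run of Newton iterations with larger steps. We show that few starting points produce such a run.

**Theorem 5.3.** *Consider problem (5.1) with the above settings. Fix $\{\sigma_k\}$ and $\xi_0$ as in (5.2), and let $N\le\infty$ satisfy*

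$$
\sum_{k<N}\frac1{\sigma_k}\le\frac1{5000}.
$$

*For all $y_0\in[0.001,0.002]$ outside a set of relative measure less than $10^{-4}$, we have $x_k\in Q$ and $\xi_k\le-0.001$ for every finite $k\le N$. If $N=\infty$, the iterates converge to an infeasible point at which $v$ is differentiable and $\|\nabla v\|>3.9$.*

**Proof.** Put $N'=\min\{N,\tau\}$. By Lemma 5.2, each step length with $k<N'$ equals $2^{-j}$ for some $j\ge16$. For such $j$, define

$$
n_j=|\{k<N:\sigma_k\le21\cdot2^j\}|,\qquad\ell_j=4(5n_j+2j+1),\qquad k_j=n_j+\ell_j .
$$

The indices counted by $n_j$ are $0,\dots,n_j-1$. Exchanging the order of summation gives

$$
\sum_jn_j2^{-j}\le42\sum_{k<N}\frac1{\sigma_k}. \tag{5.7}
$$

Suppose that $n_j\le k<N'$ and $\alpha_k\ge2^{-j}$. By Lemma 5.2(a), none of the iterations $n_j,\dots,k$ is elastic. By Lemma 5.2(b),

$$
\alpha_{n_j}\ge\alpha_{n_j+1}\ge\dots\ge\alpha_k\ge2^{-j}. \tag{5.8}
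$$

Let $E_j$ be the set of $y_0$ for which $k_j<N'$ and $\alpha_{k_j}\ge2^{-j}$. To each $y_0\in E_j$ we attach a *word*, which lists the kind (elastic or Newton) and the step length of iterations $0,\dots,k_j$.

*(I) The number of words.* There are at most four possible values of $\alpha_0$. Suppose that the entries up to $k$ are given. If iteration $k+1$ is elastic, then $\alpha_{k+1}\sigma_{k+1}\in(1/2,21]$, which leaves at most $6$ values. If it is a Newton iteration, then (5.6) gives

$$
\frac{\alpha_{k+1}}{\alpha_k}=\frac{t_{k+1}\omega_k}{t_kG_{k+1}}\in(2^{-13},2^6),
$$

which leaves at most $18$ values. The first $n_j$ entries can therefore be chosen in at most $2^{5n_j}$ ways.

The remaining $\ell_j+1$ entries are Newton iterations whose step lengths satisfy (5.8). They can be chosen in at most $\binom{\ell_j+j+1}{j}\le2^{\ell_j+j+1}$ ways.

*(II) The starting points with a given word.* By (5.4), two runs with the same word have the same values $\xi_k$. We compare their values of $\ln|y_k|$.

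An elastic iteration multiplies $|y|$ by the common factor $2\alpha_k\sigma_k-1$. It preserves the distance between the two values.

A Newton iteration maps $|y|$ to $|y_+|=(t-1)|y|$, where

$$
t=\frac{\alpha_k(1+\xi_k^2-\xi_k/20)}{2y^2}+\frac{\alpha_k}2 .
$$

Both values of $|y|$ lie in the interval on which $1<t\le2.36$. On that interval,

$$
\frac{d\ln|y_+|}{d\ln|y|}=-\frac{t+1-\alpha_k}{t-1}\le-2.4 .
$$

So a Newton iteration multiplies the distance by at least $2.4$.

At iteration $k_j$ we have $y^2=\alpha_{k_j}G/(2t)$ with $1<t\le2.36$, so the distance is less than $\ln2$. At least $\ell_j$ Newton iterations precede it. The initial distance is therefore less than $2.4^{-\ell_j}\ln2$. Consequently, the values $y_0$ with a given word lie in a subinterval of $[0.001,0.002]$ of relative length at most $1.4\cdot2.4^{-\ell_j}$.

*(III) The exceptional set.* Since $(5/6)^4<1/2$, parts (I) and (II) cover $E_j$ by intervals of total relative length at most

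$$
1.4\cdot2^{5n_j+j+1}(5/6)^{\ell_j}\le1.4\cdot2^{-j}.
$$

The sum over $j\ge16$ is less than $10^{-4}$.

*(IV) The other starting points.* Let $y_0$ belong to no $E_j$. By (5.8), no index $k$ with $k_j\le k<N'$ has $\alpha_k\ge2^{-j}$. The step length $2^{-j}$ is thus used at most $k_j=21n_j+8j+4$ times before $N'$. By (5.7),

$$
\sum_{k<N'}\alpha_k\le\frac{21\cdot42}{5000}+\sum_{j\ge16}(8j+4)2^{-j}<0.2 .
$$

Since $a_k\le0.045$, we get $\xi_k\le\xi_0+0.009\le-0.001$ for all finite $k\le N'$. Hence $\tau$ is not a finite index at most $N$, and the first claim follows from Lemma 5.2.

If $N=\infty$, then $\xi_k$ increases to some $\bar\xi\in[-0.02,-0.001]$, and $y_k^2=\alpha_kz_k/(2t_k)\to0$. At $(\bar\xi,0)$ we have $v>1$ and $\nabla v=(-4-2\bar\xi,0)$. □

For $N=\infty$, these runs satisfy Assumption A, all their iterations are c-type, and $v_k^{\max}>1$. They are counterexamples to [6, Theorem 4.8(b)] as stated. One admissible sequence is $\sigma_k=10^6(k+3)\ln^2(k+3)$.

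The theorem also shows that Theorem 4.1(c) is sharp. Use the tenfold rule with $\hat\sigma_k=\sigma_{\max}\ge10^6$ at every iteration. From the starting points in Theorem 5.3, the violation stays above $1$ for at least $\lfloor\sigma_{\max}/5000\rfloor$ iterations. The number of iterations needed to reach a fixed small neighborhood of the solution is therefore $\Theta(\sigma_{\max})$. For the value $\sigma_{\max}=10^8$ of [6], it is at least $20000$.

The main result now follows.

**Theorem 5.4.** *For a positive nondecreasing sequence $\{S_k\}$, the following statements are equivalent.*

(a) $\sum_k1/S_k=\infty$.

(b) *On every problem (1.1), every infinite run of LSBO that satisfies Assumption A and $\sigma_k=O(S_k)$ has a stationary limit point.*

**Proof.** If $\sigma_k=O(S_k)$, then $\bar\sigma_k=O(S_k)$. Thus (a) implies (b) by Theorem 4.2(d). If (a) fails, apply Theorem 5.3 with $N=\infty$ and $\sigma_k=MS_k$, where $M$ is sufficiently large. □

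## 6. Further examples

The first example shows what the bi-object strategy gains. It quantifies the familiar slowing of penalty methods along a curved boundary (see [5]). Consider

$$
\min\ \xi\quad\text{s.t.}\quad(1-\xi^2-y^2)/2\ge0,\qquad x_0=(0,1). \tag{6.1}
$$

Here $m=1$, $\mathcal S=\{(-1,0)\}$, and the sublevel sets of $v$ are compact. By Theorem 4.1(b), LSBO reaches any given neighborhood of the solution within a number of iterations that is bounded independently of $\{\sigma_k\}$.

**Proposition 6.1.** *For (6.1), let $B_k=I$, $\sigma\ge1$ and $x_{k+1}=x_k+\alpha_kd_k(\sigma)$. Let the steps $\alpha_k\in(0,1]$ be chosen in any way that does not increase $f+\sigma v$. Then at least $\sigma/8$ iterations are needed to reach $\xi<-1/2$.*

**Proof.** Let $N$ be the first index with $\xi_N<-1/2$. For all $k$ we have $\sigma v_k\le-\xi_k$. Suppose that $k<N$ and $\|x_k\|\ge1$. Then

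$$
d_k=-(1,0)-\lambda x_k,\qquad\lambda=(v_k-\xi_k)/\|x_k\|^2\in[0,1].
$$

It follows that $\|d_k\|\ge\sqrt3/2$ and

$$
\tfrac12(\|x_{k+1}\|^2-1)=(1-\alpha_k)v_k+\tfrac12\alpha_k^2\|d_k\|^2\ge0 .
$$

By induction, these relations hold for all $k<N$. The path length $\Lambda=\sum_{k<N}\alpha_k\|d_k\|$ satisfies $\Lambda\ge-\xi_N>1/2$. By the Cauchy–Schwarz inequality,

$$
\frac{\Lambda^2}{2N}\le\frac12\sum_{k<N}\alpha_k^2\|d_k\|^2=v_N+\sum_{k<N}\alpha_kv_k\le\frac{2\Lambda}\sigma .
$$

Hence $N\ge\sigma/8$. □

Theorem 5.3 uses identity matrices and step halving. At somewhat faster growth, neither the choice of matrices within A3 nor any line search that decreases $v$ can prevent failure.

**Proposition 6.2.** *Let $\gamma>2$ and fix the bounds in A3. There are a feasible polynomial problem, an open set of starting points and a constant $C$ with the following property. Let $\sigma_k\ge C(k+1)^\gamma$, let $\{B_k\}$ satisfy A3, and let $x_{k+1}=x_k+\alpha_kd_k(\sigma_k)$ with $\alpha_k\in(0,1]$ and $v_{k+1}\le v_k$. Then $\{x_k\}$ converges to a nonstationary point.*

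**Proof.** Choose an odd $\nu\ge3$ with $2(\nu-1)/(\nu-2)\le\gamma$. Put $\zeta=\xi+y^2$ and

$$
f=0,\qquad c_1=-2\zeta,\qquad c_2=\zeta-1-y^\nu .
$$

We have $v\ge\max\{2\zeta,\ 1+\zeta+y^\nu\}$ everywhere. Let $r>0$ be small, and consider a point with $1/4\le\zeta\le1/2$ and $0<y\le r$. There $v=1+\zeta+y^\nu\le1.6$.

Let $\theta=\nu y^{\nu-1}$ and $u=(-2y,1)$. Both linearized constraints vanish at

$$
d=-\theta^{-1}(1+y^\nu)\,u-(\zeta,0).
$$

Write $B_kd=\lambda_1\nabla c_1+\lambda_2\nabla c_2$. Inner products with $u$ and $(1,0)$ give $\lambda_2=-u^TB_kd/\theta$ and $\lambda_2-2\lambda_1=O(\theta^{-1})$. For small $r$, both multipliers are therefore positive and $O(\theta^{-2})$. Hence $d=d_k(\sigma)$ whenever $\sigma\ge C_1\theta^{-2}$, for a suitable constant $C_1$.

A step $\alpha d$ replaces $y$ by $y-\ell$ and $\zeta$ by $(1-\alpha)\zeta+\ell^2$, where $\ell=\alpha(1+y^\nu)/\theta$. In particular, $\alpha\le\theta\ell$. If $v$ does not increase, then $2\ell^2\le1.6$, so $\ell\le0.9$, and

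$$
\ell^2\le\alpha\zeta+y^\nu-(y-\ell)^\nu\le\tfrac32\theta\ell+\ell^\nu\le\tfrac32\theta\ell+0.9\,\ell^2 .
$$

Thus $\ell\le15\theta\le y/2$. It follows that $y^{2-\nu}$ increases by at most a constant in each step.

Now start with $0.3<\zeta_0<0.4$ and $r/2<y_0<r$. By induction, $y_k$ is positive and decreasing, $\theta_k^{-2}=O((k+1)^\gamma)$, and $|\zeta_k-\zeta_0|\le16\nu r^\nu<0.05$. If $C$ is large enough, the preceding analysis applies at every iteration. The increments of $y_k$ and $\zeta_k$ are summable, so the iterates converge. At the limit, $v>1$ and $\partial v/\partial\xi=1$. □

## 7. Conclusion

Under Assumption A, the bi-object strategy makes the iteration bound independent of the penalty parameter when the linearized constraints are strictly consistent. Where they conflict, a large parameter lengthens the direction, and an iteration may gain only an amount of order $1/\sigma_k$. Divergence of the reciprocal series is then the exact condition on a nondecreasing growth bound. This supports starting each iteration from a moderate trial value and increasing it by a bounded factor only when the steering rules require it.

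Two limits of the analysis should be noted. For unbounded penalty sequences, Theorem 4.2(d) provides one stationary limit point and says nothing about the others. Also, the examples concern matrices that satisfy A3 with bounds independent of the penalty parameter. The implementation in [6] uses Hessians of the Lagrangian, which may grow with that parameter, and our lower bounds do not cover this choice.

## References

[1] R. Bowen, D. Ruelle, The ergodic theory of Axiom A flows, Invent. Math. 29 (1975) 181–202.

[2] J.V. Burke, F.E. Curtis, H. Wang, J. Wang, Inexact sequential quadratic optimization with penalty parameter updates within the QP solve: extended version, arXiv:1803.09224.

[3] R.H. Byrd, G. Lopez-Calva, J. Nocedal, A line search exact penalty method using steering rules, Math. Program. 133 (2012) 39–73.

[4] R.H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Program. 99 (2004) 127–148.

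[5] R.H. Byrd, J. Nocedal, R.A. Waltz, Steering exact penalty methods for nonlinear programming, Optim. Methods Softw. 23 (2008) 197–213.

[6] Z. Chen, Y.-H. Dai, A line search exact penalty method with bi-object strategy for nonlinear constrained optimization, J. Comput. Appl. Math. 300 (2016) 245–258.

[7] F. Facchinei, V. Kungurtsev, L. Lampariello, G. Scutari, Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity, arXiv:1709.03384.

[8] N.I.M. Gould, Y. Loh, D.P. Robinson, A filter method with unified step computation for nonlinear optimization, SIAM J. Optim. 24 (2014) 175–209.

[9] N.I.M. Gould, Ph.L. Toint, Nonlinear programming without a penalty function or a filter, Math. Program. 122 (2010) 155–196.

[10] D. Kiessling, S. Leyffer, C. Vanaret, A unified funnel restoration SQP algorithm, arXiv:2409.09208.

[11] M.J.D. Powell, A hybrid method for nonlinear equations, in: P. Rabinowitz (Ed.), Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, London, 1970, pp. 87–114.

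[12] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, Math. Program. 29 (1984) 297–303.

[13] Ph.L. Toint, Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space, IMA J. Numer. Anal. 8 (1988) 231–252.

[14] A. Wächter, L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, Math. Program. 88 (2000) 565–574.
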